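# Unbiased Adversarial Classification via Wasserstein Ambiguity with Matched Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which transport norms the Wasserstein distributionally robust linear classifier coincides with the hyperplane that generated the labels, whatever that hyperplane may be. We show that this happens exactly when the dual norm is a specific multiple of the conditional value-at-risk of $|w^\top x|$. For every symmetric log-concave feature distribution there is one such norm at each risk level, unique up to scale, while the $\ell_1$ and $\ell_\infty$ norms never qualify. Unbiasedness also makes the nonconvex ramp loss reformulation benign: with noiseless labels, every nonzero stationary point is a global minimizer. This was previously known for spherically symmetric distributions and the Euclidean norm. For symmetric log-concave features and any rate of label flipping below $1/2$, we show that any other stationary point has objective value above $1/2$. When an intercept is allowed, the true hyperplane is optimal if and only if its worst-case error is at most $1/2$.

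## 1 Introduction

A classifier trained to withstand perturbations of its input is often less accurate on unperturbed data than one trained in the usual way. More data need not cure this effect, because the robust and nominal objectives can have different minimizers even at the population level [6, 11, 16]. The size of the effect depends on the data and on the norm used to measure perturbations, which is usually chosen by convention.

Ho-Nguyen and Wright [9] found a setting in which the effect is absent. They minimize the worst-case misclassification probability over a Wasserstein ball, which for linear classifiers amounts to minimizing a regularized ramp loss. When the norm is Euclidean, the features are spherically symmetric, and the labels come from a hyperplane through the origin, they prove that the only nonzero stationary point defines that same hyperplane. Robustness then costs no accuracy, and nonconvexity does no harm. Their proof uses reflections that preserve both the norm and the distribution.

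In this paper, we reverse the question. We fix the feature distribution and ask which norms, if any, produce this behavior. Rotational symmetry turns out to be unnecessary. What matters is an identity between the dual norm and the conditional value-at-risk of the margin. Reading this identity as a definition yields a suitable norm for every symmetric log-concave distribution, including product Laplace distributions and uniform distributions on cubes.

### 1.1 Problem description

Let $d\ge2$, and let the feature vector $x\in\mathbb R^d$ have distribution $P_x$. Labels are generated by a *teacher* $w^*\neq0$ according to
$$y=\delta\,\operatorname{sign}((w^*)^\top x),$$
where $\delta\in\{\pm1\}$ is independent of $x$ and $\mathbb P[\delta=-1]=\eta\in[0,1/2)$. We write $P$ for the distribution of $(x,y)$.

Fix a radius $\epsilon>0$ and a norm $\|\cdot\|$ with dual $\|\cdot\|_*$. Let $d_W$ be the Wasserstein distance in which moving $x$ to $x'$ costs $\|x-x'\|$ and labels cannot be changed. The worst-case error of the classifier $(w,b)$ is
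$$V(w,b):=\sup_{Q:\,d_W(P,Q)\le\epsilon}\ \mathbb P_{(x,y)\sim Q}\left[y(w^\top x+b)\le0\right].$$
The duality theorem of [3], in the form given in [9, Lemma 2.3 and Section 3], states that
$$V(w,b)=\inf_{\alpha>0}F(\alpha w,\alpha b),\qquad F(w,b):=\epsilon\|w\|_*+\mathbb E\left[L_R(y(w^\top x+b))\right],\tag{1}$$
where $L_R(r):=\min\{1,(1-r)_+\}$ is the ramp loss and $r_+:=\max\{0,r\}$. For $w\ne0$, the function $F(\alpha w,\alpha b)$ tends to $1$ as $\alpha\downarrow0$ and to $\infty$ as $\alpha\to\infty$, so the infimum is attained whenever $V(w,b)<1$. Until Section 4 we set $b=0$ and write $V(w)$ and $F(w)$.

**Definition 1.1.** Given $P_x$ and $\eta$, the pair $(\epsilon,\|\cdot\|)$ is *unbiased* if $V(w^*)=\min_wV(w)<1$ for every teacher $w^*$.

We use two assumptions on the features.

**Assumption 1.1.** $P_x$ has a density and $\mathbb E\|x\|_2<\infty$. There is $R>0$ such that $\mathbb P[x\in\mathcal C,\ \|x\|_2<R]>0$ for every nonempty open cone $\mathcal C$.

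**Assumption 1.2.** $P_x$ has an even, log-concave density.

The cone condition holds if the density is positive near the origin or is spherically symmetric. In particular, Assumption 1.2 implies Assumption 1.1. Throughout, we abbreviate
$$s:=w^\top x,\qquad t:=(w^*)^\top x.$$

Under Assumption 1.1, dominated convergence shows that $\mathbb E[L_R(ys)]$ is differentiable at each $w\ne0$, with gradient $-\mathbb E[yx\mathbf 1(0<ys<1)]$. We therefore call $w\neq0$ a *stationary point* if
$$\mathbb E[yx\mathbf 1(0<ys<1)]\in\epsilon\,\partial\|w\|_*.\tag{2}$$
Taking the inner product with $w$, we see that every stationary point satisfies
$$\epsilon\|w\|_*=\mathbb E[ys\mathbf 1(0<ys<1)],\qquad\text{and hence}\qquad F(w)=\mathbb P[ys<1].\tag{3}$$

### 1.2 Contributions and outline

In Section 2, we show that a pair is unbiased if and only if, for some $\rho\in(0,1)$,
$$\epsilon\|w\|_*=(1-\eta)\,\rho\operatorname{CVaR}_\rho(|w^\top x|)\quad\text{for all }w.$$
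We call such a pair *matched*. Under Assumption 1.2, a matched pair exists for every $\rho$. Its norm is within a factor $\sqrt6$ of a multiple of the Mahalanobis norm, but one norm serves for all $\rho$ only when the distribution is elliptical.

In Section 3, we prove that with noiseless labels, a matched pair has no spurious stationary points. No symmetry or log-concavity is needed for this. We then treat label flipping under Assumption 1.2. For every $\eta<1/2$, a stationary point that is not a global minimizer has $F>1/2$ and agrees with the teacher with probability less than $10\rho$.

In Section 4, we allow an intercept and solve the matched problem exactly under Assumption 1.2. The solution is the teacher as long as its worst-case error is below $1/2$, and is a constant classifier once that error exceeds $1/2$.

All our results concern the population problem. For nonsmooth losses, statements about stationary points need not transfer to finite samples [17]. With an intercept, we identify the global minimizers but do not classify the stationary points.

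### 1.3 Related work

The closest result is [9, Theorem 5.6], described above. It assumes spherical symmetry, the Euclidean norm, noiseless labels, and $b=0$. Label flipping is discussed there informally. The relation between Wasserstein chance constraints and the conditional value-at-risk of a distance appears in Xie [18] and [9, Section 2.2]. Those papers use it to evaluate a decision under a given norm, whereas we use it to determine the norm.

Diakonikolas et al. [5] study ramp and sigmoid surrogates on the Euclidean sphere, for a class of distributions that includes the isotropic log-concave ones. They allow Massart noise, which is more general than ours, and show that stationary points are close to the teacher when the surrogate is narrow enough. Our conclusion is exact recovery at a radius that need not be small. Mei et al. [12] prove uniqueness of the stationary point for a smooth nonconvex loss that uses the true link function.

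The tradeoff between robustness and accuracy has been computed for Gaussian mixtures in [6, 11], including cases in which it vanishes. Blanchet et al. [2] select a transport cost by metric learning. Shen and Jiang [15] obtain convex Wasserstein chance constraints by pairing Gaussian or radial distributions with the Mahalanobis norm. None of these papers characterizes the norms that remove the tradeoff.

Finally, our existence result rests on the known fact that the quantiles of $|w^\top x|$ are convex in $w$ for symmetric log-concave $x$. This is the floating body theorem of Meyer and Reisner [13], in the form for measures given by Bobkov [4]. Lagoa et al. [10] applied it to chance constraints.

## 2 Unbiased Norms and Conditional Value-at-Risk

In this section, we characterize the unbiased pairs and then determine when they exist.

### 2.1 A characterization of unbiased pairs

We use the lower-tail conditional value-at-risk, as in [9]. For $\rho\in(0,1)$, define
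$$N_\rho(w):=\rho\operatorname{CVaR}_\rho(|w^\top x|)=\sup_{h>0}\left\{\rho h-\mathbb E(h-|s|)_+\right\}.\tag{4}$$
This function is even and positively homogeneous, and it does not involve the labels. Let $q_r(w)$ be the smallest $q$ with $\mathbb P[|s|\le q]\ge r$.

**Definition 2.1.** The pair $(\epsilon,\|\cdot\|)$ is *matched at level* $\rho\in(0,1)$ if $\epsilon\|w\|_*=(1-\eta)N_\rho(w)$ for all $w$.

**Lemma 2.1.** *Suppose Assumption 1.1 holds. Let $w\ne0$, and let $q$ be any number with $\mathbb P[|s|<q]=\rho$. Then:*

*(a) $N_\rho(w)=\mathbb E[|s|\mathbf 1(|s|<q)]=\int_0^\rho q_r(w)\,dr>0$.*

*(b) $N_\rho(w)+\mathbb E(1-|s|)_+\ge\rho$, with equality if and only if $\mathbb P[|s|<1]=\rho$.*

*(c) $N_\rho$ is differentiable at $w$, with $\nabla N_\rho(w)=\mathbb E[\operatorname{sign}(s)\,x\,\mathbf 1(|s|<q)]$.*

*Proof.* The function of $h$ in (4) is concave with derivative $\rho-\mathbb P[|s|<h]$, so its maximizers are exactly the admissible values of $q$. Evaluating it at $h=q$ gives (a), and evaluating it at $h=1$ gives (b).

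Its gradient in $w$ is $\mathbb E[\operatorname{sign}(s)x\mathbf 1(|s|<h)]$, which is jointly continuous for $w\neq0$ and $h\ge0$. The maximizers are at most $\mathbb E|s|/(1-\rho)$ by Markov's inequality. They all give the same gradient, because $|s|$ has no mass between any two of them. Danskin's theorem now gives (c). ∎

The next identity isolates the part of $F$ that depends on the teacher.

**Lemma 2.2.** *Under Assumption 1.1, for all $(w,b)$ we have*
$$F(w,b)=\eta+\epsilon\|w\|_*+(1-\eta)\,\mathbb E(1-|s+b|)_++(1-2\eta)\,\mathbb E\left[\min\{1,|s+b|\}\mathbf 1((s+b)t<0)\right].\tag{5}$$

*Proof.* Condition on $x$ and put $\ell=(1-|s+b|)_+$. If $(s+b)t\ge0$, the expected ramp loss is $\eta+(1-\eta)\ell$. Otherwise it is $(1-\eta)+\eta\ell$, which is larger by $(1-2\eta)(1-\ell)$. Finally, $1-\ell=\min\{1,|s+b|\}$. ∎

**Theorem 2.3.** *Under Assumption 1.1, the following are equivalent.*

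*(i) The pair $(\epsilon,\|\cdot\|)$ is unbiased.*

*(ii) For every teacher $w^*$, some positive multiple of $w^*$ is a stationary point with $F<1$.*

*(iii) The pair is matched at some level $\rho\in(0,1)$.*

*In this case, $\min V=\min F=\eta+(1-\eta)\rho$. The minimizers of $V$ are exactly the positive multiples of $w^*$, and the minimizers of $F$ are those positive multiples for which $\mathbb P[|s|<1]=\rho$.*

*Proof.* We first record a consequence of Assumption 1.1. If $w\neq0$ is not a positive multiple of $w^*$, then
$$\mathbb P[st<0,\ |s|<q]>0\quad\text{for every }q>0.\tag{6}$$
Indeed, the open cone $\{x:t<0<s<(q/R)\|x\|_2\}$ is nonempty, as one sees by perturbing a nonzero point with $s=0$ and $t\le0$. Its intersection with the ball of radius $R$ lies in the event in (6).

Suppose that (iii) holds. By (5) and Lemma 2.1(b), we have $F(w)\ge\eta+(1-\eta)\rho$ for all $w$. By (6), equality holds exactly when $w$ is a positive multiple of $w^*$ and $\mathbb P[|s|<1]=\rho$. Such a multiple exists. Since the infimum in (1) is attained when it is below $1$, we obtain (i) and the final claims.

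Suppose that (i) holds. Choose $\alpha>0$ with $F(\alpha w^*)=V(w^*)<1$. Then $F(\alpha w^*)\le V(w)\le F(w)$ for all $w$, so $\alpha w^*$ minimizes $F$ and is stationary. This proves (ii).

Finally, suppose that (ii) holds. Define the following functions, which do not depend on a teacher:
$$G(w):=\eta+\epsilon\|w\|_*+(1-\eta)\,\mathbb E(1-|w^\top x|)_+,\qquad\gamma(u):=\inf_{\alpha>0}G(\alpha u).$$
Fix $u\neq0$, take $u$ as the teacher, and let $w=\alpha u$ be the stationary point given by (ii). At this point $ys=\delta|s|$, so (2) and (3) become
$$(1-\eta)\,\mathbb E[\operatorname{sign}(s)x\mathbf 1(|s|<1)]\in\epsilon\,\partial\|w\|_*,\qquad\epsilon\|w\|_*=(1-\eta)\,\mathbb E[|s|\mathbf 1(|s|<1)].\tag{7}$$
The function $G$ is convex along rays from the origin, and the second relation says that its derivative along the ray vanishes at $w$. Hence
$$\gamma(u)=G(w)=F(w)=\eta+(1-\eta)\,\mathbb P[|s|<1].\tag{8}$$

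We claim that $\gamma$ is constant. It is locally Lipschitz on $\mathbb R^d\setminus\{0\}$, because $G$ is Lipschitz and only $\alpha\le1/(\epsilon\|u\|_*)$ matters in the infimum. By Rademacher's theorem, both $\gamma$ and $\|\cdot\|_*$ are differentiable at almost every $u$. At such a point, the first relation in (7) reads $\nabla G(\alpha u)=0$. The nonnegative function $v\mapsto G(\alpha v)-\gamma(v)$ vanishes at $v=u$, so $\nabla\gamma(u)=\alpha\nabla G(\alpha u)=0$. Since $\mathbb R^d\setminus\{0\}$ is connected, the claim follows.

By (8), the number $\rho:=\mathbb P[|s|<1]$ is the same for all $u$. It is positive by (7), and less than $1$ because $F(w)<1$. Now (7) and Lemma 2.1(a) give $\epsilon\|w\|_*=(1-\eta)N_\rho(w)$ at one point of every ray, and (iii) follows by homogeneity. ∎

Multiplying $\epsilon$ and $\|\cdot\|$ by the same constant does not change the Wasserstein ball. Theorem 2.3 thus shows that there is at most one unbiased ambiguity set at each level. The flipping rate affects only its radius. The theorem also rules out two standard choices of norm.

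**Corollary 2.4.** *If $\|\cdot\|$ is the $\ell_1$ or $\ell_\infty$ norm, then $(\epsilon,\|\cdot\|)$ is not unbiased for any $\epsilon$, any $\eta$, or any distribution satisfying Assumption 1.1.*

*Proof.* By Lemma 2.1(c), the dual of a matched norm is differentiable at every $w\neq0$. ∎

### 2.2 Existence for symmetric log-concave distributions

A pair matched at level $\rho$ exists precisely when $N_\rho$ is convex. We use the following form of Busemann's theorem, due to Ball [1]. If $X$ has an even log-concave density on $\mathbb R^m$, and $f_v$ is the log-concave density of $v^\top X$, then $v\mapsto1/f_v(0)$, extended by $0$ at $v=0$, is a norm. We also use the fact that marginals of log-concave functions are log-concave [14].

**Theorem 2.5.** *Suppose Assumption 1.2 holds, and let $\Sigma$ be the covariance of $x$. For every $\rho\in(0,1)$, the function $N_\rho$ is a norm, so there is exactly one unbiased ambiguity set at level $\rho$. Moreover,*
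$$\frac{\rho^2}{2\sqrt2}\sqrt{w^\top\Sigma w}\ \le\ N_\rho(w)\ \le\ \frac{\sqrt3\,\rho^2}{2}\sqrt{w^\top\Sigma w}.$$

*Proof.* We recall why $q_r$ is a norm [4, 13]. Apply Ball's theorem to $X=(x,U)$, where $U$ is uniform on $[-1,1]$ and independent of $x$. The density of $w^\top x+U$ at zero is $\frac12\mathbb P[|s|\le1]$, so $w\mapsto1/\mathbb P[|s|\le1]$ is convex. Hence
$$\{w:q_r(w)\le1\}=\{w:\mathbb P[|s|\le1]\ge r\}$$
is convex. Since $q_r$ is even, positively homogeneous, and positive for $w\ne0$, it is a norm. By Lemma 2.1(a), so is $N_\rho$.

Let $f$ be the density of $s$ and let $\sigma^2=w^\top\Sigma w$. Hensley's inequality for even log-concave densities [8] states that $\sigma f(0)\le1/\sqrt2$. Since $f\le f(0)$, we get $q_r\ge r/(2f(0))\ge r\sigma/\sqrt2$. Integrating over $r$ gives the lower bound.

Since $f$ is nonincreasing on $[0,\infty)$, the ratio $q_r/r$ is nondecreasing in $r$. Thus $N_\rho/\rho^2$ is nondecreasing in $\rho$, and is at most $\mathbb E|s|$. Being symmetric and unimodal, $s$ is a mixture of centered uniform variables. Each of these has mean absolute value equal to $\sqrt3/2$ times its standard deviation, so $\mathbb E|s|\le\sqrt3\,\sigma/2$ by Jensen's inequality. ∎

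The convex body with support function $q_r$ is a floating body of $P_x$. The matched perturbation set $\{\Delta:\|\Delta\|\le\epsilon\}$ is therefore $(1-\eta)\rho$ times the Minkowski average of these bodies over $r\in(0,\rho)$.

*Remark 2.1.* Symmetry cannot be weakened to $\mathbb Ex=0$ in Theorem 2.5. Let $x$ be uniform on a centered equilateral triangle of side $1$. As $\rho\downarrow0$, we have $N_\rho(w)/\rho^2\to1/(4f(0))$. This limit is proportional to $\|w\|_2/\ell(w)$, where $\ell(w)$ is the length of the chord $\{w^\top x=0\}$. Let $u_1,u_2$ be unit normals to two medians, with $u_1^\top u_2=1/2$. The ratio equals $2/\sqrt3$ at each of them, and equals $3\sqrt3/2>4/\sqrt3$ at $u_1+u_2$. Hence $N_\rho$ is not convex for small $\rho$. ■

### 2.3 Norms that are matched at many levels

We now ask when a single norm can be matched at different levels by changing only the radius. This question isolates the role of spherical symmetry.

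**Proposition 2.6.** *(a) Suppose Assumption 1.1 holds and $x$ has the same distribution as $-x$. A norm can be matched at every level if and only if the distribution of $w^\top x/\|w\|_*$ is the same for all $w\neq0$. If $x$ has finite covariance $\Sigma$, this means that $\Sigma^{-1/2}x$ is spherically symmetric and $\|w\|_*$ is proportional to $\sqrt{w^\top\Sigma w}$.*

*(b) For each $\rho_0\in(0,1)$, there is a distribution that satisfies Assumption 1.2, has covariance $I$, and is not spherically symmetric, for which the Euclidean norm can be matched at every level $\rho\le\rho_0$.*

*Proof.* (a) Matching at every level means that $\int_0^\rho q_r(w)\,dr/\|w\|_*$ is independent of $w$ for each $\rho$. Differentiating in $\rho$, this says that the distribution of $|s|/\|w\|_*$ is independent of $w$. By symmetry, the absolute value can be dropped. If $\Sigma$ is finite, comparing variances identifies the norm, and the Cramér–Wold theorem gives spherical symmetry of $\Sigma^{-1/2}x$. The converse is immediate.

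(b) Let $[-h_0,h_0]$ have standard normal probability $\rho_0$. Choose a smooth, even, compactly supported function $\chi\not\equiv0$ on $\mathbb R$ that vanishes on this interval. Define $\psi$ on $\mathbb R^d$ through its Fourier transform,
$$\hat\psi(\zeta)=\zeta_1^3\zeta_2\ \hat\chi\big((\zeta_1^2+\dots+\zeta_d^2)^{1/2}\big).$$
Since $\hat\chi$ is even and entire, $\hat\psi$ is entire. It decays rapidly on $\mathbb R^d$, and $|\operatorname{Im}(\sum_j\zeta_j^2)^{1/2}|\le\|\operatorname{Im}\zeta\|_2$ on $\mathbb C^d$. By the Paley–Wiener theorem, $\psi$ is smooth with compact support. It is also real, even, nonzero, and odd in $x_1$.

The marginal of $\psi$ in a unit direction $u$ has Fourier transform $\tau\mapsto\hat\psi(\tau u)$, so it equals $u_1^3u_2\,\chi^{(4)}$. This function vanishes on $[-h_0,h_0]$, and its moments of order $0$, $1$, and $2$ are zero.

Now add a small nonzero multiple of $\psi$ to the standard Gaussian density. The result is an even log-concave density with covariance $I$ that is not spherically symmetric. For $r\le\rho_0$, its quantiles $q_r(w)$ are those of the Gaussian, and so are proportional to $\|w\|_2$. ∎

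The distributions in part (a) are the multivariate versions of a symmetric variable studied by Eaton [7]. Without finite variance, they need not be elliptical. If the coordinates of $x$ are independent, identically distributed, and symmetric stable with index $\nu\in(1,2)$, then $w^\top x$ is distributed as $\|w\|_\nu\,x_1$. Thus every $\ell_p$ norm with $2<p<\infty$ can be matched at all levels for some distribution, in contrast to Corollary 2.4.

## 3 Benign Nonconvexity for Matched Norms

Unbiasedness is a statement about global minimizers. In this section, we show that it also controls the remaining stationary points. For a matched pair, the origin is not a local minimizer, because $F$ is convex along the ray through $w^*$ and falls below $F(0)=1$ on that ray.

### 3.1 Separable data

**Theorem 3.1.** *Suppose Assumption 1.1 holds, $\eta=0$, and $(\epsilon,\|\cdot\|)$ is unbiased. Then, for every teacher, each stationary point is a positive multiple of $w^*$ and a global minimizer of $F$.*

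*Proof.* By Theorem 2.3, the pair is matched at some level $\rho$. By Lemma 2.1(c), condition (2) becomes
$$\mathbb E[\operatorname{sign}(s)x\mathbf 1(|s|<q)]=\mathbb E[\operatorname{sign}(s)x\mathbf 1(st>0,\ |s|<1)],\tag{9}$$
where $q$ is any number with $\mathbb P[|s|<q]=\rho$. Taking the inner product with $w$ gives
$$\mathbb E[|s|\mathbf 1(|s|<q)]\le\mathbb E[|s|\mathbf 1(|s|<1)].$$
Hence $\mathbb P[|s|<1]\ge\rho$, and we may choose $q\le1$.

Now cancel the region $\{st>0,\ |s|<q\}$ from both sides of (9), and take the inner product with $w^*$. We obtain
$$-\mathbb E\left[|t|\mathbf 1(st<0,\ |s|<q)\right]=\mathbb E\left[|t|\mathbf 1(st>0,\ q\le|s|<1)\right].$$
The left side is nonpositive and the right side is nonnegative, so both vanish. By (6), the left side vanishes only if $w$ is a positive multiple of $w^*$. The right side then vanishes only if $\mathbb P[|s|<1]=\rho$. By Theorem 2.3, $w$ is a global minimizer. ∎

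It follows that $V$ has no spurious local minimizer with value below $1$, since by (1) a multiple of such a point would be a local minimizer of $F$.

*Remark 3.1.* For spherically symmetric densities with finite mean, Theorem 3.1 recovers the main assertion of [9, Theorem 5.6], which uses the regularizer $\frac12\bar\epsilon\|w\|_2^2$. A stationary point $w\neq0$ of that problem satisfies (2) with $\epsilon=\bar\epsilon\|w\|_2$. If $w$ were not a positive multiple of $w^*$, then (3) and (6) would give $\epsilon<\mathbb E|x_1|$. Every such radius is matched at some level, so this would contradict Theorem 3.1. ■

### 3.2 Label flipping

With flipped labels, other stationary points can occur. For example, take standard Gaussian features, the Euclidean norm, a unit vector $w^*$, and $\epsilon<\eta\,\mathbb E|t|$. Then $-\alpha w^*$ is stationary when $\eta\,\mathbb E[|t|\mathbf 1(|t|<1/\alpha)]=\epsilon$. The next result shows that for symmetric log-concave features, all such points are poor classifiers, however close $\eta$ is to $1/2$.

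We use one standard fact. If $g$ is an integrable log-concave function on $\mathbb R$ with tail $T(a)=\int_a^\infty g$, then $T$ is log-concave, so $g/T$ is nondecreasing where $T>0$. That is,
$$g(a')\ge g(a)\,T(a')/T(a)\qquad\text{whenever }a\le a'\text{ and }T(a')>0.\tag{10}$$

**Theorem 3.2.** *Suppose Assumption 1.2 holds, $0<\eta<1/2$, and $(\epsilon,\|\cdot\|)$ is matched at level $\rho$. If $w$ is a stationary point that is not a global minimizer of $F$, then*
$$F(w)>\tfrac12\qquad\text{and}\qquad\mathbb P\left[\operatorname{sign}(w^\top x)=\operatorname{sign}((w^*)^\top x)\right]<10\rho.$$

*Proof.* If $w$ were a positive multiple of $w^*$, then (3) and Lemma 2.1(a) would give $\mathbb P[|s|<1]=\rho$, so $w$ would be a global minimizer. If $w$ is a negative multiple, then $F(w)\ge1-\eta$ and the probability of agreement is zero. We may therefore assume that $w$ and $w^*$ are linearly independent.

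The pair $(s,t)$ then has an even log-concave density $\phi$ on $\mathbb R^2$. This density is positive near the origin and nonincreasing along rays from the origin. Define
$$g(a):=\int_0^\infty\phi(a,\tau)\,d\tau,\qquad T(a):=\int_a^\infty g=\mathbb P[s>a,\ t>0].$$
The function $g$ is log-concave, and the density of $s$ is $f(a)=g(a)+g(-a)$. For $h\ge0$, we have
$$0<T(-h)\le\tfrac12,\qquad T(-h)-T(h)=\mathbb P[0<s<h].\tag{11}$$

Put $\kappa:=\eta/(1-\eta)$, $z:=\kappa^{1/3}\in(0,1)$, and $q:=q_\rho(w)$. Using Lemma 2.1(c) and the symmetry of $x$, and dividing by $2(1-\eta)$, we can write (2) as
$$\mathbb E[x\mathbf 1(0<s<q)]=\mathbb E\left[x\mathbf 1(0<s<1)\big(\mathbf 1(t>0)+\kappa\mathbf 1(t<0)\big)\right].\tag{12}$$
The inner product with $w$ gives
$$\int_0^qaf(a)\,da=\int_0^1a\big(g(a)+\kappa g(-a)\big)\,da.\tag{13}$$
The right side is at most $\int_0^1af(a)\,da$, and $f>0$ on $[0,q]$, so $q\le1$.

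We will show that stationarity forces $q\le z$, whereas the failure of either conclusion forces $q>z$.

*Step 1: $q\le z$.* Let $K(h):=\mathbb E[(-t)_+\mathbf 1(0<s<h)]$. The inner product of (12) with $w^*$ gives
$$\kappa K(1)-K(q)=\mathbb E[t_+\mathbf 1(q\le s<1)]\ge0.$$
On the other hand, a change of variables and monotonicity of $\phi$ along rays give
$$K(q)=q^3\int_0^1\!\!\int_0^\infty\tau\,\phi(qa,-q\tau)\,d\tau\,da\ \ge\ q^3K(1).$$
Since $K(1)>0$, we conclude that $q^3\le\kappa$.

*Step 2: a lower bound on $q$.* We claim that for $h\in[q,1]$ and $\theta\in(0,1)$,
$$T(h)\ge\theta\,T(-h)\quad\Longrightarrow\quad\frac{h^2}{q^2}\le1+\frac{1-\kappa}{\theta(\theta+\kappa)}.\tag{14}$$
By (11), the hypothesis gives $\mathbb P[0<s<h]\le(1-\theta)/2$, that is, $\mathbb P[s>h]\ge\theta\,\mathbb P[s>0]$. Applying (10) to $g$ and to $f$, we obtain
$$g(a)\ge\theta g(-a)\quad\text{and}\quad\theta f(0)\le f(a)\le f(0)\qquad\text{for }0\le a\le h.$$
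The first inequality implies that $g(a)+\kappa g(-a)\ge\frac{\theta+\kappa}{\theta+1}f(a)$ on $[0,h]$. Substituting this in (13), discarding the integral over $[h,1]$, and rearranging, we get
$$\int_q^haf(a)\,da\le\frac{1-\kappa}{\theta+\kappa}\int_0^qaf(a)\,da.$$
The bounds on $f$ now give $\theta(h^2-q^2)\le\frac{1-\kappa}{\theta+\kappa}q^2$, which proves (14).

*Step 3: $F(w)>1/2$.* By (3) and symmetry,
$$1-F(w)=\mathbb P[ys\ge1]=\frac2{1+\kappa}\Big(T(1)+\kappa\big(\tfrac12-T(-1)\big)\Big).$$
Suppose that $F(w)\le1/2$. Using $T(-1)\le1/2$, we obtain
$$T(1)\ge\kappa T(-1)+\frac{1-\kappa}4\ge\frac{1+\kappa}2\,T(-1).$$
Thus (14) applies with $h=1$ and $\theta=(1+\kappa)/2$, and gives
$$\frac{z^2}{q^2}\le\frac{z^2(5+3z^6)}{1+4z^3+3z^6}.$$
On the right, the denominator minus the numerator equals
$$(1-z)\left[(1+z)(1+3z^6)-4z^2\right].$$
The bracket is clearly positive for $z\le1/2$. For $z>1/2$, the arithmetic–geometric mean inequality gives $\frac12+\frac12+3z^6\ge3(3/4)^{1/3}z^2>2.7z^2$, and $1.5\times2.7>4$, so the bracket is again positive. Hence $z<q$, contradicting Step 1.

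*Step 4: $\mathbb P[st>0]<10\rho$.* Suppose that $\mathbb P[st>0]=2T(0)\ge10\rho$, and let $h=\min\{1,5q/3\}$. Since $f$ is nonincreasing on $[0,\infty)$,
$$\mathbb P[0<s<h]\le\frac53\cdot\frac\rho2\le\frac{T(0)}6\le\frac{T(-h)}6.$$
By (11), we may apply (14) with $\theta=5/6$, obtaining
$$\frac{h^2}{q^2}\le\frac{61-6\kappa}{25+30\kappa}<\frac{25}9.$$
Thus $h<5q/3$, so $h=1$ and
$$\frac{z^2}{q^2}\le\frac{z^2(61-6z^3)}{25+30z^3}.$$
Here the denominator minus the numerator equals
$$(1-z)(25+25z-36z^2-6z^3-6z^4)\ge(1-z)(50z-48z)>0.$$
Again $z<q$, contradicting Step 1. ∎

Consider a method that never increases $F$ and whose nonzero limit points are stationary. Theorem 3.2 shows that once it reaches $F\le1/2$, all its limit points define the teacher's hyperplane. The value $1/2$ is the error of a constant classifier. If $\rho\le1/20$, the theorem also excludes spurious stationary points among all classifiers whose nominal error is at most $1/2$. Neither bound depends on the dimension, the distribution, or the flipping rate.

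## 4 Classifiers with an Intercept

We now minimize $V(w,b)$ over both $w$ and $b$, keeping the teacher through the origin. Under Assumption 1.2 the labels are balanced, so the constant classifiers $(0,b)$ with $b\ne0$ have worst-case error $1/2$. An intercept also lets the hyperplane move into a region of lower density, where it is harder to attack. We show that such a compromise never improves on both the teacher and the constant classifiers. The main step is a one-dimensional inequality.

**Lemma 4.1.** *Let $s$ have an even log-concave density $f$ on $\mathbb R$. Let $0<\lambda\le1$ and $0<\rho\le\lambda/2$, and put $N=\rho\operatorname{CVaR}_\rho(|s|)$. Then for every $c>0$,*
$$H:=N+\mathbb E(1-|s-c|)_++\lambda\,\mathbb E\left[\min\{1,c-s\}\mathbf 1(0<s<c)\right]\ \ge\ \rho.$$
*The inequality is strict if $\rho<\lambda/2$.*

*Proof.* Let $Z$ be the quantile function of $s$ centered at the median, so that $\mathbb P[s<Z(p)]=\frac12+p$ for $|p|<\frac12$. Then $Z$ is odd, its primitive $\Lambda(p):=\int_0^pZ$ is even, and $N=2\Lambda(\rho/2)$. Put
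$$\beta:=\mathbb P[0<s<c]>0,\qquad p_0:=\rho/\lambda\le\tfrac12,\qquad\pi_\beta(p):=1-\lambda\mathbf 1(0<p<\beta).$$
Since $\min\{1,|r|\}=1-(1-|r|)_+$, we have
$$H=N+\lambda\beta+\int_{-1/2}^{1/2}\pi_\beta(p)\,(1-|Z(p)-c|)_+\,dp.$$
If $\beta\ge p_0$, then $H\ge N+\rho>\rho$. We therefore assume that $\beta<p_0$, so that $c=Z(\beta)$.

For an interval $J\subset(-\frac12,\frac12)$, define its mass and cost by
$$M(\beta,J):=\lambda\beta+\int_J\pi_\beta(p)\,dp,\qquad C(\beta,J):=\int_J\pi_\beta(p)\,|Z(p)-Z(\beta)|\,dp.$$
Then $H\ge N+M(\beta,J)-C(\beta,J)$. It suffices to find $J$ with $M=\rho$ and $C\le N$, and with $C<N$ when $p_0<1/2$.

Log-concavity enters through a contraction property. We have $Z'=1/I$, where $I:=f\circ Z$ is positive. The function $I$ is concave, because its right derivative is the right derivative of $\log f$ evaluated at $Z$. It remains concave if we set $I(1/2)=0$. For $\tau\in(0,1)$, let
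$$A_\tau(p):=\tau p+(1-\tau)p_0.$$
Then $I(A_\tau(p))\ge\tau I(p)+(1-\tau)I(p_0)$, so $(Z\circ A_\tau)'\le Z'$. Integrating gives
$$Z(A_\tau(p'))-Z(A_\tau(p))\le Z(p')-Z(p)\qquad\text{for }-\tfrac12<p<p'<\tfrac12,\tag{15}$$
with strict inequality when $p_0<1/2$. Set $\theta:=1-\lambda/2$ and $\beta_0:=\rho/(2\theta)$.

*Case 1: $\beta\le\beta_0$.* Take $J=(\theta\beta-\rho/2,\ \theta\beta+\rho/2)$, which lies in $(-\frac12,\frac12)$. It contains $(0,\beta)$, because $\theta\beta\le\rho/2$ and $(1-\theta)\beta<\rho/2$. Hence $M(\beta,J)=\rho$.

When we evaluate $C(\beta,J)$, the constant $Z(\beta)$ appears with coefficient $(2-2\theta-\lambda)\beta=0$. What remains is
$$C(\beta,J)=\Lambda(\rho/2+\theta\beta)+\Lambda(\rho/2-\theta\beta)-2\theta\Lambda(\beta).$$
This expression equals $N$ at $\beta=0$. Since $(1-\theta)p_0=\rho/2$, its derivative with respect to $\beta$ is
$$\theta\Big[Z(A_\theta(\beta))-Z(A_\theta(-\beta))-\big(Z(\beta)-Z(-\beta)\big)\Big].$$
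By (15), this derivative is nonpositive, and it is negative for $\beta>0$ when $p_0<1/2$. This gives the required bound on $C$.

*Case 2: $\beta_0<\beta<p_0$.* Case 1 applies to $\beta_0$, with the interval $J_0=(0,\rho)$. Let $\tau=(p_0-\beta)/(p_0-\beta_0)$, so that $A_\tau(\beta_0)=\beta$, and take $J=A_\tau(J_0)\subset(0,p_0)$. For $p\in J_0$ we have $\pi_\beta(A_\tau(p))=\pi_{\beta_0}(p)$. A change of variables therefore gives
$$M(\beta,J)=\lambda\beta+\tau(\rho-\lambda\beta_0)=\lambda\beta+\lambda(p_0-\beta)=\rho.$$
The same change of variables, together with (15), gives $C(\beta,J)\le\tau\,C(\beta_0,J_0)<N$. ∎

We can now solve the problem over all affine classifiers.

**Theorem 4.2.** *Suppose Assumption 1.2 holds, $0\le\eta<1/2$, and $(\epsilon,\|\cdot\|)$ is matched at level $\rho$. Let $v^*:=\eta+(1-\eta)\rho$ be the worst-case error of the teacher. Then*
$$\min_{w,b}V(w,b)=\min\{v^*,\tfrac12\}.$$
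*If $v^*<1/2$, the minimizers are exactly the positive multiples of $(w^*,0)$. If $v^*>1/2$, they are exactly the constant classifiers $(0,b)$ with $b\neq0$.*

*Proof.* Let $\lambda=(1-2\eta)/(1-\eta)$, so that $v^*-\frac12=(1-\eta)(\rho-\lambda/2)$. We have $V(0,0)=1$ and $V(0,b)=1/2$ for $b\neq0$. Theorem 2.3 covers the classifiers with $b=0$. It remains to consider $w\ne0$ and $b\neq0$.

Since $(x,y)$ and $(-x,-y)$ have the same distribution, $F(w,b)=F(w,-b)$, and we may take $b=-c<0$. The event $D=\{s<c,\ t>0\}$ is contained in $\{(s+b)t<0\}$, and
$$\mathbb P[D]\ge\mathbb P[s<c]-\tfrac12=\mathbb P[0<s<c].$$
On $\{s<c\}$, the function $\min\{1,c-s\}$ is nonnegative and nonincreasing in $s$. Its integral over $D$ is therefore at least its integral over $\{0<s<c\}$. By (5),
$$F(w,b)\ge\eta+(1-\eta)\Big(N_\rho(w)+\mathbb E(1-|s-c|)_++\lambda\,\mathbb E\left[\min\{1,c-s\}\mathbf 1(0<s<c)\right]\Big).$$

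If $v^*\le1/2$, Lemma 4.1 gives $F(w,b)\ge v^*$, with strict inequality when $v^*<1/2$. If $v^*>1/2$, then $N_\rho(w)>N_{\lambda/2}(w)$, and Lemma 4.1 at level $\lambda/2$ gives $F(w,b)>1/2$.

These bounds hold for every positive multiple of $(w,b)$. The infimum in (1) is either attained or equal to $1$, so the same bounds, with the same strictness, hold for $V(w,b)$. ∎

## References

[1] K. Ball. Logarithmically concave functions and sections of convex sets in $\mathbb R^n$. *Studia Mathematica*, 88:69–84, 1988.

[2] J. Blanchet, Y. Kang, K. Murthy, and F. Zhang. Data-driven optimal transport cost selection for distributionally robust optimization. In *Winter Simulation Conference*, 2019.

[3] J. Blanchet and K. Murthy. Quantifying distributional model risk via optimal transport. *Mathematics of Operations Research*, 44(2):565–600, 2019.

[4] S. G. Bobkov. Convex bodies and norms associated to convex measures. *Probability Theory and Related Fields*, 147:303–332, 2010.

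[5] I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis. Learning halfspaces with Massart noise under structured distributions. arXiv:2002.05632, 2020.

[6] E. Dobriban, H. Hassani, D. Hong, and A. Robey. Provable tradeoffs in adversarially robust classification. arXiv:2006.05161, 2020.

[7] M. L. Eaton. On the projections of isotropic distributions. *Annals of Statistics*, 9(2):391–400, 1981.

[8] D. Hensley. Slicing convex bodies—bounds for slice area in terms of the body's covariance. *Proceedings of the American Mathematical Society*, 79(4):619–625, 1980.

[9] N. Ho-Nguyen and S. J. Wright. Adversarial classification via distributional robustness with Wasserstein ambiguity. arXiv:2005.13815, 2020.

[10] C. M. Lagoa, X. Li, and M. Sznaier. Probabilistically constrained linear programs and risk-adjusted controller design. *SIAM Journal on Optimization*, 15(3):938–951, 2005.

[11] M. Mehrabi, A. Javanmard, R. A. Rossi, A. Rao, and T. Mai. Fundamental tradeoffs in distributionally adversarial training. arXiv:2101.06309, 2021.

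[12] S. Mei, Y. Bai, and A. Montanari. The landscape of empirical risk for non-convex losses. arXiv:1607.06534, 2016.

[13] M. Meyer and S. Reisner. A geometric property of the boundary of symmetric convex bodies and convexity of flotation surfaces. *Geometriae Dedicata*, 37:327–337, 1991.

[14] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34:335–343, 1973.

[15] H. Shen and R. Jiang. Convex chance-constrained programs with Wasserstein ambiguity. arXiv:2111.02486, 2021.

[16] D. Tsipras, S. Santurkar, L. Engstrom, A. Turner, and A. Madry. Robustness may be at odds with accuracy. arXiv:1805.12152, 2018.

[17] P. Wang, M. Díaz, and L. Jiang. Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization. arXiv:2611.01384, 2026.

[18] W. Xie. On distributionally robust chance constrained programs with Wasserstein distance. *Mathematical Programming*, 186:115–155, 2021.
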